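# Reciprocity between background noise and activation function of refractory neurons in the high-conductance limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling with deterministic spiking neurons relies on an activation function that is close to logistic. We ask which background noise would make it exactly logistic, or exactly equal to another prescribed sigmoid. We consider a neuron with an instantaneous membrane and a fixed refractory period, driven by a one-dimensional diffusion with additive noise, smooth drift and a finite relaxation time. At fixed noise intensity and refractory period, the map from the stationary distribution function of the background to the activation function is its own inverse, and it preserves the Fokker–Planck spectrum. Every distribution function with a smooth positive density that obeys a Poincaré inequality is therefore the activation function of exactly one such background. In particular, the activation function is logistic if and only if the background relaxes according to a hyperbolic tangent whose amplitude is matched to the noise intensity. Refractoriness then acts as a pure bias, which we calculate.

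### Introduction

The neural sampling hypothesis interprets irregular spiking as a sequence of draws from a probability distribution. In the framework of [1], a neuron encodes the state $z=1$ for a fixed time after each spike. Sampling from a Boltzmann distribution then requires the probability of this state to be a logistic function $\sigma(v)=(1+e^{-v})^{-1}$ of the input. In [1], and in its recent generalization to other point processes [2], the required response is built into a stochastic firing rule.

Petrovici et al. [3] showed that deterministic leaky integrate-and-fire (LIF) neurons approximate this response in the high-conductance state (HCS). They described the background by an Ornstein–Uhlenbeck (OU) process and obtained the activation function from a recursion over burst lengths. The logistic shape entered as a fit to the result.

Other treatments of colored noise expand in a ratio of time constants [4–6], or approximate the activation function by the probability that the free membrane potential exceeds the threshold [7]. For threshold units without refractoriness the latter is exact, and logistic noise gives a logistic response (see, e.g., [8]). This argument fails when the refractory period is comparable to the correlation time of the noise, since the response then depends on the noise trajectory throughout a burst. Prescribed activation functions have also been approximated with finite-state Markov neurons [9].

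In this letter, we ask which background turns the burst recursion of [3] into a given activation function. Within the class of diffusive backgrounds defined below, the neuron solves this inverse problem itself. If it is driven by noise whose distribution function is the desired response, its activation function is the distribution function of the required noise.

We first sum the burst recursion into a single integral. We then state this reciprocity and apply it to the logistic case. All proofs are given in the Appendix. They build on Siegmund duality [10], its connection with Darboux transformations [11, 12], the triangular factorization of operators [13], and the dressing method of Zakharov and Shabat [14]. To our knowledge, neither the reciprocity nor the characterization of logistic activation has been noted before.

### LIF dynamics in a diffusive background

We work in the limit of a vanishing effective membrane time constant, $\tau_{\rm eff}=0$, from which the derivation in [3] starts. The neuron spikes as soon as it is not refractory and its effective potential satisfies $u_{\rm eff}\ge\vartheta$. It is then refractory, with $z=1$, for a time $\tau_{\rm ref}>0$. Spikes do not reset $u_{\rm eff}$, which evolves as

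$$
u_{\rm eff}(t)=\bar u+X_t,\qquad dX=D\,(\ln f)'(X)\,dt+\sqrt{2D}\,dW. \tag{1}
$$

Here $W$ is a Wiener process, $D>0$ is the noise intensity, and $f$ is the stationary density of $X$, with distribution function $F$. The offset $\bar u$ is the mean potential when $f$ is centered.

We vary $\bar u$ at fixed $f$ and $D$. This also describes current injection with conductance-based synapses, for which the threshold condition reads $I^{\rm ext}+g_{\rm l}(E_{\rm l}-\vartheta)+\sum_i g_i(E^{\rm rev}_i-\vartheta)\ge0$.

We call $F$ *admissible* if $f$ is smooth and positive on $\mathbb R$ and obeys a Poincaré inequality,

$$
\mathrm{Var}_f[\varphi]\le C\int\varphi'^2f\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R). \tag{2}
$$

Equivalently, the generator $\mathcal L_F=Df^{-1}\partial f\partial$ on $L^2(f)$ has a spectral gap, so that the background has a finite relaxation time. All smooth positive log-concave densities qualify [15]. The OU background of [3] corresponds to a Gaussian $f$ with variance $D\tau_{\rm syn}$.

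A burst is a maximal sequence of spikes separated by exactly $\tau_{\rm ref}$. Let $P_n$ be the probability that a burst contains $n$ spikes, and let $T_n$ be the mean pause after such a burst. With $x=\bar u-\vartheta$, the activation function is the long-run fraction of time spent in the state $z=1$. As in [3], it equals

$$
G(x)=p(z=1\,|\,\bar u)=\frac{\sum_nP_n\,n\tau_{\rm ref}}{\sum_nP_n\,(n\tau_{\rm ref}+T_n)}. \tag{3}
$$

For fixed $D$ and $\tau_{\rm ref}$, we write $G=\mathcal A F$.

### The activation function from burst statistics

The first-passage times $T_n$ can be eliminated from Eq. (3). Let $\bar n(x)=\sum_nnP_n$ be the mean burst length and $\beta(x)$ the number of bursts per unit time.

**Result 1** (see AIII). *For every admissible background,*

$$
G(x)=\left[1+\frac1{D\tau_{\rm ref}}\int_x^\infty\frac{dy}{f(-y)\,\bar n(y)^2}\right]^{-1}, \tag{4}
$$

*and consequently*

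$$
F'(-x)\,G'(x)=\frac{\tau_{\rm ref}}{D}\,\beta(x)^2. \tag{5}
$$

The gain of the neuron is thus determined by its burst rate and by the density of the free potential at threshold. Both can be measured at a single working point. No relation between $\tau_{\rm ref}$ and the time constants of the background is needed.

### Reciprocity of background and response

The left-hand side of Eq. (5) treats $F$ and $G$ alike. This reflects a symmetry of the whole problem.

**Result 2** (see AIV and AV). *Fix $D>0$ and $\tau_{\rm ref}>0$, and let $F$ be admissible. Then $G=\mathcal AF$ is an admissible distribution function, the generators $\mathcal L_F$ and $\mathcal L_G$ are unitarily equivalent, and*

$$
\mathcal A\,G=F. \tag{6}
$$

Hence $\mathcal A$ is a bijection of the admissible class. Every admissible sigmoid $G$ is realized by exactly one admissible background, whose drift is $D\,(\ln(\mathcal AG)')'$. By Eq. (5), the two neurons of a reciprocal pair also burst at the same rate at mirrored inputs $x$ and $-x$.

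The unitary equivalence means that the static response retains the entire relaxation spectrum of the background. Given $D$, this spectrum can be recovered from $G$ without knowing $\tau_{\rm ref}$.

As an example, let $G_{\rm OU}$ be the activation function for the OU background. For every refractory period, the diffusion with stationary distribution function $G_{\rm OU}$ and intensity $D$ has the relaxation rates $n/\tau_{\rm syn}$, $n=0,1,2,\dots$ Its Poincaré constant is therefore $D\tau_{\rm syn}$, so the variance of $G_{\rm OU}$ never exceeds that of the free membrane potential. When this diffusion is used as the background, the activation function is exactly a Gaussian distribution function.

### Exactly logistic activation

We now replace the linear relaxation of the OU process by a saturating one,

$$
dX=-\frac D\alpha\tanh\!\left(\frac{X-m}{2\alpha}\right)dt+\sqrt{2D}\,dW, \tag{7}
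$$

with $\alpha>0$ and $m\in\mathbb R$. Small deviations from $m$ decay with the time constant $\tau_{\rm syn}=2\alpha^2/D$.

**Result 3** (see AVI). *For an admissible background and fixed $D$, the following are equivalent:*

1. *For some $\tau_{\rm ref}>0$, the activation function is logistic.*
2. *The background has the form of Eq. (7).*
3. *The activation functions for all $\tau_{\rm ref}>0$ are translates of one another.*

*In this case, with $\rho=\tau_{\rm ref}/\tau_{\rm syn}$ and the standard normal distribution function $\Phi$,*

$$
p(z=1\,|\,\bar u)=\sigma\!\left(\frac{\bar u+m-\vartheta}{\alpha}+\delta(\rho)\right), \tag{8}
$$

$$
\delta(\rho)=\ln(2\rho)+2\sum_{n\ge1}\frac{\Phi(-\sqrt{n\rho})}{n}. \tag{9}
$$

The width and midpoint of the activation function, which are fitted in [3], are therefore explicit for this background. For $m=0$ and the choice $\tau_{\rm ref}=\tau_{\rm syn}$ made there, the midpoint lies at $\bar u^0\approx\vartheta-1.138\,\alpha$. The factor $e^{-\delta(\rho)}$ coincides with the overshoot correction $\nu(2\sqrt\rho)$ of sequential analysis [16]. Result 3 also shows that $G_{\rm OU}$ is not exactly logistic for any choice of parameters.

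### Discussion

We have shown that, in the high-conductance limit, a refractory neuron pairs admissible backgrounds such that the distribution function of each is the activation function produced by the other. The logistic shape has a special place in this pairing, as it is the only one that does not change with the refractory period. Neurons with different refractory periods that are driven by Eq. (7) therefore differ only by a known bias in their stationary response. A hyperbolic tangent is also the transfer characteristic of a subthreshold transconductance amplifier [17], which suggests analog neuromorphic circuits as a setting for this background.

Our results rest on several idealizations. We have assumed $\tau_{\rm eff}=0$ and a one-dimensional Markovian background, and we have not constructed a spiking environment that generates Eq. (7). The restriction to additive noise is needed for uniqueness, since an arbitrary monotone distortion of $X$ would simply reparametrize the activation function. Finally, Eq. (8) makes the conditional distribution of a neuron exact when its inputs are clamped. We make no claim that a recurrent network of such neurons has an exact Boltzmann distribution, since this also depends on transient responses and on the shape of the postsynaptic potentials.

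## APPENDIX

### Appendix I: Operators associated with the background

We rescale time so that $D=1$ and the refractory period is $\tau=D\tau_{\rm ref}$. The threshold for $X$ is $\theta=-x$. Operators act on the real space $L^2=L^2(\mathbb R)$, and $\cong$ denotes unitary equivalence.

For a smooth function $h>0$, define

$$
A_h\varphi=h\,(\varphi/h)',\qquad H_h=A_h^*A_h=-\partial^2+h''/h,\qquad K_h=e^{-\tau H_h}. \tag{10}
$$

The domain of $A_h$ consists of all locally absolutely continuous $\varphi\in L^2$ with $A_h\varphi\in L^2$. Cutting off and mollifying shows that $C_c^\infty$ is a core, so $A_h^*=-A_{1/h}$. The null space of $H_h$ is spanned by $h$ if $h\in L^2$ and is trivial otherwise. We call $H_h$ *gapped* if $H_h\ge\lambda$ for some $\lambda>0$.

We use three standard facts.

(a) A Schrödinger operator on $\mathbb R$ with a smooth potential that is bounded below as an operator on $C_c^\infty$ is essentially self-adjoint there [18]. Thus $H_h$ depends only on $h''/h$.

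(b) For a closed, densely defined $A$, the operators $A^*A$ and $AA^*$ are unitarily equivalent on the orthogonal complements of their null spaces, and $A$ intertwines their semigroups [11]. In particular, on the domain of $A_h$,

$$
A_hK_h=K_{1/h}A_h. \tag{11}
$$

(c) Schrödinger semigroups preserve positivity. By elliptic regularity, $E=e^{-\tau H_h/2}$ maps $L^2$ continuously into $C^\infty$. Hence $(E\varphi)(x)=\langle e_x,\varphi\rangle$ for a smooth map $x\mapsto e_x\in L^2$, and $K_h$ has the smooth kernel $\langle e_x,e_y\rangle\ge0$.

*Functions with a jump.* Let $\zeta\in L^2$ be smooth up to the boundary on both sides of $\theta$, with jump $j=\zeta(\theta+)-\zeta(\theta-)$. Suppose that $\zeta^\flat=h(\zeta/h)'$, computed away from $\theta$, lies in $L^2$. Then

$$
A_hK_h\zeta=K_{1/h}\zeta^\flat+j\,K_{1/h}(\cdot,\theta). \tag{12}
$$

To see this, take $\varphi\in C_c^\infty$ and set $\omega=K_{1/h}\varphi$. Away from $\theta$ we have $(\zeta\omega)'=\zeta^\flat\omega+\zeta A_{1/h}\omega$. Both $\zeta\omega$ and this derivative are integrable, so there are no boundary terms at infinity. Using Eq. (11) for $1/h$,

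$$
\langle A_hK_h\zeta,\varphi\rangle=-\langle\zeta,A_{1/h}\omega\rangle=\langle\zeta^\flat,\omega\rangle+j\,\omega(\theta),
$$

which is Eq. (12).

*The background.* Let $f$ be any smooth positive probability density. By the Cauchy–Schwarz inequality, $1/f$ is not integrable at either end of $\mathbb R$. Standard diffusion theory [19] then shows that $X$ is recurrent, has a positive transition density, and needs the mean time $\int_y^\theta F/f$ to reach $\theta$ from $y<\theta$. Multiplication by $\sqrt f$ carries $-\mathcal L_F$ into $H_{\sqrt f}$.

Set $h_F=F/\sqrt f$. The Wronskian of $1/\sqrt f$ and $h_F$ is constant, so $H_{h_F}=H_{1/\sqrt f}$ by (a). By (b) and direct integration, respectively,

$$
-\mathcal L_F\cong0\oplus H_{h_F},\qquad \frac1{F(y)}=1+\int_y^\infty h_F^{-2}, \tag{13}
$$

where the zero summand is one-dimensional and corresponds to the constants. Thus $F$ is admissible if and only if $H_{h_F}$ is gapped, and $h_F$ determines $F$.

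Now let $F$ be admissible. Choose a smooth $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put $\varphi_\epsilon=\chi\,(F-\epsilon)_+/\sqrt f$. The norms $\|A_{1/\sqrt f}\varphi_\epsilon\|$ stay bounded as $\epsilon\downarrow0$. By the gap, so do the norms $\|\varphi_\epsilon\|$. Together with Eq. (13), this gives

$$
h_F\in L^2(-\infty,0),\qquad 1/h_F\in L^2(0,\infty). \tag{14}
$$

The first property implies $1/h_F\notin L^2$, so $H_{1/h_F}$ is also gapped by (b).

### Appendix II: Triangular factorization of the propagator

Let $H_h$ be any gapped operator of the form (10), so that $K=K_h$ has norm less than one. Let $\Pi_\theta$ denote multiplication by the indicator of $(\theta,\infty)$. Summing over all excursions above $\theta$ gives

$$
\Gamma_\theta=\sum_{n\ge0}(K\Pi_\theta)^nK=E\,(I-E\Pi_\theta E)^{-1}E. \tag{15}
$$

We write $\Gamma^h_\theta$ when the dependence on $h$ matters.

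The map $\theta\mapsto E\Pi_\theta E$ is smooth in operator norm, with derivative $-e_\theta\langle e_\theta,\cdot\rangle$. The kernel $\Gamma_\theta(x,y)=\langle e_x,(I-E\Pi_\theta E)^{-1}e_y\rangle$ is therefore symmetric and jointly smooth in $\theta$, $x$ and $y$. It is nonnegative and is dominated by the kernel of the bounded operator $K(I-K)^{-1}$. Differentiation and the resolvent identity give

$$
\partial_\theta\Gamma_\theta(x,y)=-\Gamma_\theta(x,\theta)\Gamma_\theta(\theta,y),\qquad
\Gamma_a-\Gamma_b=\Gamma_a(\Pi_a-\Pi_b)\Gamma_b. \tag{16}
$$

We call an operator *lower* if it is $I$ plus an integral operator whose kernel vanishes for $y>x$ and whose absolute value also defines a bounded operator. Its adjoint is called *upper*. Both classes are closed under products, and only $I$ belongs to both. By truncation, lower operators also act on functions that are square integrable on every left half-line. Upper operators act likewise for right half-lines.

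Following [13], define the lower operator $S_h$ and the upper operator $T_h$ by

$$
\begin{aligned}
(S_h\varphi)(x)&=\varphi(x)-\int_{-\infty}^x\Gamma_x(x,y)\varphi(y)\,dy,\\
(T_h\varphi)(x)&=\varphi(x)+\int_x^\infty\Gamma_x(x,y)\varphi(y)\,dy.
\end{aligned} \tag{17}
$$

For $x<y$, the kernels of $S_h^*T_h-I$ and $T_hS_h^*-I$ are, respectively,

$$
\Gamma_x(x,y)-\Gamma_y(x,y)-\int_x^y\Gamma_s(x,s)\Gamma_s(s,y)\,ds,
$$

$$
\Gamma_x(x,y)-\Gamma_y(x,y)-\int_x^y\Gamma_x(x,s)\Gamma_y(s,y)\,ds.
$$

They vanish by the two identities in Eq. (16). Moreover, $\Gamma_x=K+\Gamma_x\Pi_xK$ shows that $T_hK$ has the kernel $\Gamma_x(x,y)$, so $T_h(I-K)=S_h$. We obtain

$$
T_h^{-1}=S_h^*,\qquad I-K_h=S_h^*S_h. \tag{18}
$$

This factorization is unique. Indeed, if $M$ and $M^{-1}$ are lower and $M^*M=I-K_h$, then $MS_h^{-1}=(S_hM^{-1})^*$ is both lower and upper. Hence $M=S_h$.

### Appendix III: Summation of the burst recursion

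Let $F$ be admissible. From here on, we set

$$
h=h_F,\qquad \tilde h=S_hh,
$$

which is well defined by Eq. (14).

Let $Y_n$ be the value of $X$ at the end of the $n$th refractory period. The next spike occurs at the value $\max(Y_n,\theta)$, from which $X$ evolves freely for a time $\tau$. Thus $(Y_n)$ is a Markov chain with a positive transition density. For the OU process, $\max(Y_n,\theta)$ is a reflected autoregressive sequence of the type studied in [20].

*Propagation of distribution functions.* We need the following form of Siegmund duality. If $X_0$ has the distribution function $F-\sqrt f\,\zeta$ with $\zeta\in L^2$, then $X_\tau$ has the distribution function $F-\sqrt f\,K_h\zeta$.

For the proof, let $\varphi\in C_c^\infty$ and $\psi(y)=\mathbb E_y\varphi(X_\tau)$. The function $\psi$ is smooth and bounded. Eq. (11) for $\sqrt f$ gives $\sqrt f\,\psi'=K_h(\sqrt f\,\varphi')$. By stationarity of $f$ and integration by parts,

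$$
\mathbb E\varphi(X_\tau)-\int\varphi f=\mathbb E\psi(X_0)-\int\psi f=\int\psi'\sqrt f\,\zeta=\int\varphi'\sqrt f\,K_h\zeta.
$$

This proves the claim up to an additive constant. The constant vanishes because $\sqrt f\,K_h\zeta$ is integrable.

*The stationary law.* Put $h_\theta=(I-\Pi_\theta)h\in L^2$ and $\eta=\Gamma_\theta h_\theta$. Then

$$
\eta=K_h(h_\theta+\Pi_\theta\eta),\qquad \tilde h(\theta)=h(\theta)-\eta(\theta). \tag{19}
$$

Start the chain with the distribution function $F$. Taking the maximum with $\theta$ sets a distribution function to zero below $\theta$. Hence $Y_n$ has the distribution function $F-\sqrt f\,\eta_n$, where $\eta_0=0$ and $\eta_{n+1}=K_h(h_\theta+\Pi_\theta\eta_n)$.

These iterates converge to $\eta$ in $L^2$, and pointwise by (c). The limit $Q=F-\sqrt f\,\eta$ is continuous and nondecreasing. It is a distribution function because $F-Q$ is integrable, and it is invariant by Eq. (19). Since the transition density is positive, $Q$ has a positive density, the stationary chain is ergodic, and $(-\infty,\theta]$ is reached from every initial state.

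*Regeneration.* A burst ends when $Y_n<\theta$, and the next one starts at $X=\theta$. The cycles consisting of a burst and the following pause are therefore independent and identically distributed. By Kac's return-time formula,

$$
\bar n=\frac1{Q(\theta)}=\frac1{\sqrt{f(\theta)}\,\tilde h(\theta)}. \tag{20}
$$

In particular, $\tilde h>0$. The value of $Y_n$ at the end of a burst has the law $Q$ conditioned on $(-\infty,\theta]$. The mean pause is thus $\bar n\,w(\theta)$, where

$$
w(\theta)=\int_{-\infty}^\theta dQ(y)\int_y^\theta\frac Ff=\int_{-\infty}^\theta\frac{QF}f=\|h_\theta\|^2-\langle h_\theta,\Gamma_\theta h_\theta\rangle.
$$

Since $0\le w\le\|h_\theta\|^2$, the function $w$ is finite and tends to zero as $\theta\to-\infty$. Using Eqs. (15) and (16) together with $\partial_\theta(Eh_\theta)=h(\theta)e_\theta$, we find

$$
w'(\theta)=h(\theta)^2-2h(\theta)\eta(\theta)+\eta(\theta)^2=\tilde h(\theta)^2.
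$$

The same representation shows that $\tilde h$ is smooth. The renewal-reward theorem now gives Eq. (3) in the form

$$
G(x)=\frac{\tau}{\tau+w(-x)},\qquad w(\theta)=\int_{-\infty}^\theta\tilde h^2. \tag{21}
$$

Inserting Eq. (20) yields Eq. (4). Differentiating Eq. (4) and using $\beta=G/(\tau_{\rm ref}\bar n)$ yields Eq. (5). This proves Result 1.

### Appendix IV: Exchange of the triangular factors

*A product identity.* We first show that

$$
(S_hh)\cdot\big(T_{1/h}(1/h)\big)=1. \tag{22}
$$

This identity is related to the Sparre Andersen-type factorization for autoregressive sequences in [21, Theorem 3].

The function $\zeta=h_\theta+\Pi_\theta\eta$ in Eq. (19) has the jump $-\tilde h(\theta)$. It satisfies $\zeta^\flat=\Pi_\theta A_h\eta$, which lies in $L^2$ because $\eta$ is in the range of $K_h$. Eq. (12) gives

$$
A_h\eta=K_{1/h}\Pi_\theta A_h\eta-\tilde h(\theta)K_{1/h}(\cdot,\theta).
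$$

Since $\|K_{1/h}\|<1$, it follows that $A_h\eta=-\tilde h(\theta)\,\Gamma^{1/h}_\theta(\cdot,\theta)$.

We divide by $h$ and integrate over $(\theta,\infty)$. By Eq. (14), both $\eta/h$ and its derivative $A_h\eta/h$ are integrable there. Hence

$$
1-\frac{\tilde h(\theta)}{h(\theta)}=\frac{\eta(\theta)}{h(\theta)}=\tilde h(\theta)\int_\theta^\infty\frac{\Gamma_\theta^{1/h}(\theta,y)}{h(y)}\,dy,
$$

which is Eq. (22).

*Intertwining.* The next step is a first-order version of the dressing argument of [14]. Let $\varphi$ be smooth, with $\varphi$ and $A_h\varphi$ square integrable on right half-lines. Here $A_h$ is read as a differential expression. Set

$$
\xi_\theta=\varphi+\Gamma^h_\theta\Pi_\theta\varphi=\varphi+K_h\Pi_\theta\xi_\theta,\qquad \gamma_h(\theta)=\Gamma^h_\theta(\theta,\theta).
$$

By Eq. (15), $\xi_\theta(y)$ is jointly smooth in $\theta$ and $y$, and $(T_h\varphi)(\theta)=\xi_\theta(\theta)$. Eq. (16) gives $\partial_\theta\xi_\theta(y)=-\Gamma^h_\theta(y,\theta)\xi_\theta(\theta)$, so

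$$
(T_h\varphi)'(\theta)=\xi_\theta'(\theta)-\gamma_h(\theta)\xi_\theta(\theta),
$$

where $\xi_\theta'$ is the derivative in $y$. On the other hand, Eq. (12) applied to $\Pi_\theta\xi_\theta$ reads

$$
A_h\xi_\theta=A_h\varphi+K_{1/h}\Pi_\theta A_h\xi_\theta+\xi_\theta(\theta)K_{1/h}(\cdot,\theta).
$$

Solving for $A_h(\xi_\theta-\varphi)\in L^2$ gives

$$
A_h\xi_\theta=A_h\varphi+\Gamma^{1/h}_\theta\Pi_\theta A_h\varphi+\xi_\theta(\theta)\Gamma^{1/h}_\theta(\cdot,\theta).
$$

Evaluating at $\theta$ and eliminating $\xi'_\theta(\theta)$, we obtain

$$
(\partial-b)\,T_h\varphi=T_{1/h}A_h\varphi,\qquad b=h'/h+\gamma_{1/h}-\gamma_h.
$$

This calculation used only that $H_h$ and $H_{1/h}$ are gapped. It therefore also holds with $h$ and $1/h$ exchanged, which changes the sign of $b$. In the exchanged identity we may take $\varphi=1/h$, by Eq. (14). Its right-hand side then vanishes, and Eq. (22) gives $(\partial+b)(1/\tilde h)=0$. Hence $b=\tilde h'/\tilde h$, and on $C_c^\infty$,

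$$
A_{\tilde h}T_h=T_{1/h}A_h,\qquad A_{1/\tilde h}T_{1/h}=T_hA_{1/h}. \tag{23}
$$

*Unitary equivalence.* For $\varphi\in C_c^\infty$, Eq. (23) shows that $T_h\varphi$ lies in the domain of $H_{\tilde h}$ and that $H_{\tilde h}T_h\varphi=T_hH_h\varphi$. By (a), this extends to the whole domain of $H_h$. Thus $T_h$ intertwines the resolvents of the two operators, and hence their semigroups.

By Eq. (18), $T_h^*T_h=(I-K_h)^{-1}$. The invertible operator $T_h(I-K_h)^{1/2}$ is therefore unitary, and it also intertwines the resolvents. We conclude that

$$
H_{\tilde h}\cong H_h,\qquad I-K_{\tilde h}=T_h(I-K_h)T_h^{-1}=S_hS_h^*. \tag{24}
$$

Passing from $h$ to $\tilde h$ thus exchanges the factors in Eq. (18), as in one step of Rutishauser's LR algorithm [22].

### Appendix V: Derivation of the reciprocity

By Eq. (24), $H_{\tilde h}$ has a trivial null space, so $\tilde h\notin L^2$ and $w(\infty)=\infty$. Eq. (21) then shows that $G$ is a distribution function with a smooth positive density. With the reflection $(J\varphi)(x)=\varphi(-x)$, it also gives

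$$
h_G=\frac G{\sqrt{G'}}=\frac{\sqrt\tau}{J\tilde h}. \tag{25}
$$

Since $\tilde h\in L^2(-\infty,0)$, we have $1/\tilde h\notin L^2$. By (b) and Eq. (24),

$$
H_{h_G}=JH_{1/\tilde h}J\cong H_{\tilde h}\cong H_h.
$$

Eq. (13) now shows that $G$ is admissible and that $\mathcal L_G\cong\mathcal L_F$.

Reflecting Eq. (24) gives

$$
I-K_{J\tilde h}=(JS_h^*J)^*(JS_h^*J).
$$

Reflection turns upper operators into lower ones, so $JS_h^*J$ and its inverse $JT_hJ$ are lower. The uniqueness statement of AII yields $S_{J\tilde h}=JS_h^*J$. By Eq. (18), $T_{J\tilde h}=JS_h^{-1}J$, and therefore

$$
T_{J\tilde h}(J\tilde h)=JS_h^{-1}\tilde h=Jh.
$$

We can now apply Eq. (22) to the admissible background $G$. Since $1/h_G=J\tilde h/\sqrt\tau$, and constant factors in the subscript do not affect $T$,

$$
S_{h_G}h_G=\frac{\sqrt\tau}{T_{J\tilde h}(J\tilde h)}=\frac{\sqrt\tau}{Jh}.
$$

Finally, Eq. (25) for the background $G$ gives

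$$
h_{\mathcal AG}=\frac{\sqrt\tau}{J(S_{h_G}h_G)}=h=h_F.
$$

By Eq. (13), $\mathcal AG=F$. This proves Result 2.

### Appendix VI: The logistic background

*Calculation of the activation function.* The stationary distribution function of Eq. (7) is $F(y)=\sigma((y-m)/\alpha)$. Since $m$ simply adds to $\bar u$, we take $m=0$. With $\kappa=1/(2\alpha)$, we then have

$$
h(y)=\sqrt\alpha\,e^{\kappa y},\qquad H_h=-\partial^2+\kappa^2.
$$

This operator is gapped, and $K_h$ is the convolution with $k_\tau$, where

$$
k_t(y)=(4\pi t)^{-1/2}\exp\!\left(-\frac{y^2}{4t}-\kappa^2t\right).
$$

The factorization (18) reduces to the Wiener–Hopf factorization of a random walk [23]. Let $L$ be the convolution with the restriction of $\sum_{n\ge1}k_{n\tau}/n$ to $y>0$, which is an integrable function. The operators $L$ and $L^*$ commute, and $L+L^*=-\ln(I-K_h)$. Since $e^{\pm L}$ are lower, uniqueness gives $S_h=e^{-L}$.

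Completing the square, with $\rho=\tau/(2\alpha^2)$, we find $Lh=c\,h$ with

$$
c=\sum_{n\ge1}\frac1n\int_0^\infty k_{n\tau}(y)e^{-\kappa y}\,dy=\sum_{n\ge1}\frac{\Phi(-\sqrt{n\rho})}n.
$$

Hence $\tilde h=e^{-c}h$ and

$$
\frac{w(\theta)}\tau=\frac{\alpha^2}{\tau}\,e^{\theta/\alpha-2c}=e^{\theta/\alpha-\delta(\rho)}.
$$

With Eq. (21), this proves Eqs. (8) and (9). Statement 2 of Result 3 therefore implies statements 1 and 3.

*Uniqueness at a single refractory period.* At fixed $D$ and $\tau_{\rm ref}$, Eq. (8) runs through all increasing logistic functions as $\alpha$ and $m$ vary. By Result 2, $\mathcal A$ is injective, so no other admissible background produces any of them. Thus statement 1 implies statement 2.

*Invariance of the shape.* Assume statement 3, and indicate the refractory period by a subscript. Then

$$
w_\tau(\theta)/\tau=w_1(\theta+s_\tau)
$$

for some shifts $s_\tau$. By Eq. (15), $\Gamma_\theta$ is norm-continuous in $\tau>0$, and by the gap it tends to zero as $\tau\to\infty$. Hence $w_\tau(\theta)$ is continuous in $\tau$ and converges to $w_\infty(\theta)=\int_{-\infty}^\theta h^2$.

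Since $w_1$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$, the shift $s_\tau=w_1^{-1}(w_\tau(0)/\tau)$ is continuous and tends to $-\infty$. It thus takes all sufficiently negative values, and

$$
\lim_{s\to-\infty}\frac{w_1(\theta+s)}{w_1(s)}=\frac{w_\infty(\theta)}{w_\infty(0)}=:r(\theta).
$$

A limit of this form satisfies $r(\theta+\theta')=r(\theta)r(\theta')$. Since $r$ is continuous and strictly increasing, $r(\theta)=e^{\theta/\alpha}$ for some $\alpha>0$. Thus $h^2$ is a multiple of $e^{\theta/\alpha}$, and Eq. (13) shows that $F$ is logistic. This gives statement 2 and completes the proof of Result 3.

### References

[1] L. Buesing, J. Bill, B. Nessler, and W. Maass, PLoS Comput. Biol. **7**, e1002211 (2011).

[2] C. A. Stewart and M. Sahani, arXiv:2603.09089.

[3] M. A. Petrovici, J. Bill, I. Bytschok, J. Schemmel, and K. Meier, Phys. Rev. E **94**, 042312 (2016), arXiv:1610.07161.

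[4] N. Brunel and S. Sergi, J. Theor. Biol. **195**, 87 (1998).

[5] R. Moreno-Bote and N. Parga, Phys. Rev. Lett. **92**, 028102 (2004).

[6] J. Schuecker, M. Diesmann, and M. Helias, Phys. Rev. E **92**, 052119 (2015).

[7] D. Dold et al., Neural Netw. **119**, 200 (2019).

[8] J. Jordan et al., Sci. Rep. **9**, 18303 (2019).

[9] R. Jia and Z.-C. Xiao, arXiv:2609.30102.

[10] D. Siegmund, Ann. Probab. **4**, 914 (1976).

[11] P. A. Deift, Duke Math. J. **45**, 267 (1978).

[12] A. Kuznetsov and M. Yuan, arXiv:2405.11051.

[13] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (AMS, 1970).

[14] V. E. Zakharov and A. B. Shabat, Funct. Anal. Appl. **8**, 226 (1974).

[15] S. G. Bobkov, Ann. Probab. **27**, 1903 (1999).

[16] D. Siegmund, *Sequential Analysis* (Springer, 1985).

[17] C. Mead, *Analog VLSI and Neural Systems* (Addison-Wesley, 1989).

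[18] S. Clark and F. Gesztesy, Proc. R. Soc. Edinburgh A **133**, 747 (2003).

[19] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths* (Springer, 1965).

[20] O. Boxma, M. Mandjes, and J. Reed, J. Appl. Probab. **53**, 818 (2016).

[21] G. Alsmeyer, A. Bostan, K. Raschel, and T. Simon, arXiv:2112.03016.

[22] H. Rutishauser, Natl. Bur. Stand. Appl. Math. Ser. **49**, 47 (1958).

[23] F. Spitzer, Trans. Am. Math. Soc. **82**, 323 (1956).
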